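# Misspecified lifetime learning: Worst-case guarantees for Weibull age-replacement policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study age replacement when a Weibull model is repeatedly fitted to censored lifetimes, while the true distribution merely has a nondecreasing hazard rate. Let $\kappa$ be the ratio of preventive to corrective replacement cost. For a fixed shape and a gamma prior on the scale, we prove that the thresholds converge and find the exact worst-case ratio of the long-run cost to the optimum. For shape two it is at most 2.2. We then let both parameters be estimated, with the threshold moving gradually towards the fitted optimum and staying above a minimum age by which failures can occur. The long-run cost is then almost surely within a factor $\max\{2-\kappa,5/3\}$ of that of the best threshold above this age, and the factor is sharp for $\kappa\le 1/3$. Without gradual adjustment, the bound holds whenever the thresholds converge.

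*Keywords:* age-replacement, maintenance, Bayesian learning, censoring, model misspecification, worst-case analysis

## 1. Introduction

The age-replacement model of Barlow and Hunter (1960) turns a lifetime distribution into an age at which a component should be replaced preventively. The distribution is rarely known. A common remedy is to fit a Weibull distribution to the replacement records, use the age that is optimal for the fit, and refit as records accumulate.

The theory of this procedure assumes that the model is correct. Fox (1967) treats a Weibull lifetime with known shape and unknown scale. Mazzuchi and Soyer (1996) and, for minimal repair, Dayanik and Gürler (2002) also let the shape be uncertain. Drent et al. (2020), the starting point of this paper, use the newsboy distributions of Braden and Freimer (1991), whose posterior is summarized by two numbers even under censoring. They show that a myopic Bayesian policy converges to its full-information counterpart. More recently, Moradi et al. (2026) establish asymptotic optimality of a plug-in policy for condition-based maintenance, provided that the estimator is consistent.

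Drent et al. (2020) point out that their consistency proof rests on a special feature of the assumed family: the limit of the estimate does not depend on the age at which lifetimes are censored. This feature is lost when the model is wrong. The threshold then determines the fit and the fit determines the next threshold, so the decision maker can settle on a wrong age that the resulting fit keeps confirming. We ask how costly this can be.

Such self-confirming outcomes are Berk–Nash equilibria (Esponda and Pouzo 2016, building on Berk 1966). Heidhues et al. (2021) and Esponda et al. (2021) study when misspecified learning converges, and He (2022) analyzes the bias it causes in a stopping problem with censored data. In revenue management, a wrong model can make performance spiral down (Cooper et al. 2006), but it can also be harmless (Besbes and Zeevi 2015). In maintenance, Fouladirad et al. (2018) quantify the effect of sampling error within a given family. One can also abandon the parametric model. Bather (1977) and Frees and Ruppert (1985) construct nonparametric procedures that reach the optimal age by experimenting with the threshold, and Chan et al. (2026) obtain cost guarantees from a shape-constrained estimate. To our knowledge, no distribution-free guarantee is available for the Weibull procedure itself.

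We provide such guarantees for the long-run average cost, over all absolutely continuous lifetimes with a nondecreasing hazard rate. Write $\kappa$ for the ratio of preventive to corrective replacement cost.

We first analyze the conjugate update of Drent et al. (2020) with a fixed Weibull shape $\beta>1$, and determine the exact worst-case cost ratio for every $\beta$ and $\kappa$. It tends to $\max\{\beta,\beta/(\beta-1)\}$ as $\kappa\to0$, and for $\beta=2$ it never exceeds 2.2. No newsboy model achieves a ratio below $2-\kappa$ if the threshold is a decreasing bijection of the posterior mean.

Our main result concerns the case in which the shape is estimated as well. Suppose that the threshold moves gradually towards the fitted optimum and stays above a minimum age by which failures can occur. Then the cost is almost surely at most $\max\{2-\kappa,5/3\}$ times that of the best threshold above this age. The factor is smaller than two, and it is sharp when a failure costs at least three times as much as a preventive replacement. If the threshold jumps to the fitted optimum after every replacement, we prove the bound only on the sample paths on which the thresholds converge.

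We set up the model in §2 and treat a fixed shape in §3. In §4, we prove the two inequalities for censored Weibull fits on which the main result rests. That result is stated and proved in §5, and §6 concludes.

## 2. Problem formulation

Components $n=1,2,\ldots$ have independent lifetimes $X_n$, distributed as a random variable $X>0$ with continuous distribution function $F$ and survival function $S:=1-F$. Component $n$ is replaced preventively at age $\tau_n\in(0,\infty]$ at cost $c_p>0$, unless it fails earlier, which costs $c_c>c_p$. The decision maker observes $X_n\wedge\tau_n$ and $\mathbb 1_{\{X_n<\tau_n\}}$, and chooses each threshold using earlier observations only. We write $\mathcal F_n:=\sigma(X_1,\ldots,X_n)$ and

$$\kappa:=\frac{c_p}{c_c},\qquad \rho:=\frac{c_p}{c_c-c_p},\qquad\text{so that}\qquad 2-\kappa=\frac{2+\rho}{1+\rho}=1+\frac\kappa\rho .$$

Drent et al. (2020) discount costs. We use the classical long-run average criterion, and measure costs in units of $c_c-c_p$. The realized cost rate and the cost rate of a constant threshold are

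$$G_n:=\frac{\sum_{i=1}^n(\rho+\mathbb 1_{\{X_i<\tau_i\}})}{\sum_{i=1}^n X_i\wedge\tau_i},\qquad g(\tau):=\frac{\rho+F(\tau)}{M(\tau)},\qquad\text{where } M(\tau):=\int_0^\tau S(x)\,\mathrm dx .$$

Let $g^*:=\inf_\tau g(\tau)$.

Let $\mathcal I$ be the class of absolutely continuous distributions whose hazard rate $h$ is nondecreasing on $\{S>0\}$. We use the following standard facts (see Barlow and Proschan 1965). Every log-concave density on $[0,\infty)$ defines a member of $\mathcal I$. A member of $\mathcal I$ has finite moments of all orders, and its variance is at most its squared mean. Its survival function is log-concave, and hence crosses any exponential survival function at most once, from above.

For $F\in\mathcal I$ and any policy, the strong law for martingales gives, almost surely,

$$\frac1n\sum_{i=1}^n\big(\mathbb 1_{\{X_i<\tau_i\}}-F(\tau_i)\big)\to0,\qquad \frac1n\sum_{i=1}^n\big(X_i\wedge\tau_i-M(\tau_i)\big)\to0. \tag{1}$$

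In particular, no policy has a long-run cost rate below $g^*$.

The decision maker works with the Weibull survival function $e^{-\theta x^\beta}$. For this distribution, $g'(\tau)$ has the sign of $h(\tau)M(\tau)-F(\tau)-\rho=\Psi(\theta\tau^\beta,\beta)-\rho$, where

$$\Psi(z,\beta):=\int_0^z\Big(\big(z/v\big)^{1-1/\beta}-1\Big)e^{-v}\,\mathrm dv .$$

For $\beta>1$, the function $\Psi(\cdot,\beta)$ increases strictly from $0$ to $\infty$, and

$$e^{-z}z(\beta-1)\le\Psi(z,\beta)\le z(\beta-1). \tag{2}$$

Let $z_\beta$ solve $\Psi(z_\beta,\beta)=\rho$. The age recommended by the model is

$$r(\theta,\beta):=(z_\beta/\theta)^{1/\beta}\quad\text{if }\beta>1,\qquad r(\theta,\beta):=\infty\quad\text{if }\beta\le1 .$$

Since $z_\beta\to\infty$ as $\beta\downarrow1$, this is a continuous map into $(0,\infty]$.

## 3. Learning the scale parameter

A newsboy model has survival function $e^{-\theta\ell(x)}$. We take $\ell$ to be continuous, strictly increasing and unbounded, with $\ell(0)=0$. Under a gamma prior with parameters $m_0,k_0>0$, the posterior is gamma with parameters

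$$m_n=m_{n-1}+\mathbb 1_{\{X_n<\tau_n\}},\qquad k_n=k_{n-1}+\ell(X_n\wedge\tau_n)$$

and mean $\theta_n:=m_n/k_n$ (Braden and Freimer 1991, Drent et al. 2020).

**Definition 1.** A *fixed-shape policy* with shape $\beta>1$ uses $\ell(x)=x^\beta$ and $\tau_{n+1}=(\zeta(m_n)/\theta_n)^{1/\beta}$, where $\zeta$ takes values in $(0,\infty]$ and $\zeta(m)\to z_\beta$ as $m\to\infty$. A *newsboy policy* uses any $\ell$ and $\tau_{n+1}=\varphi(\theta_n)$, where $\varphi$ is a decreasing bijection of $(0,\infty)$.

The choice $\zeta\equiv z_\beta$ plugs in the posterior mean. The myopic Bayesian policy that minimizes the cost rate of the predictive distribution is also a fixed-shape policy. Indeed, the predictive survival function of $\theta_n^{1/\beta}X$ is $(1+x^\beta/m_n)^{-m_n}$, which decreases to $e^{-x^\beta}$ as $m_n\to\infty$. For every $c>0$, the corresponding cost rates converge uniformly on $[c,\infty]$ and exceed $\rho/c$ on $(0,c)$. Their minimizers therefore converge to $z_\beta^{1/\beta}$.

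### 3.1. Convergence of the thresholds

Under both kinds of policy, $m_n\to\infty$ almost surely. If failures were to stop, the thresholds would eventually be nondecreasing. Then $k_n\to\infty$ and $\tau_n\to\infty$, which forces further failures.

The update gives

$$\log\frac{\theta_{n+1}}{\theta_n}=\log\Big(1+\frac{\mathbb 1_{\{X_{n+1}<\tau_{n+1}\}}}{m_n}\Big)-\log\Big(1+\frac{\theta_n\ell(X_{n+1}\wedge\tau_{n+1})}{m_n}\Big).$$

If $\theta_n\ell(\tau_{n+1})$ is bounded by a constant, this increment is $O(1/m_n)$, and

$$m_n\,\mathbb E\Big[\log\frac{\theta_{n+1}}{\theta_n}\,\Big|\,\mathcal F_n\Big]=F(\tau_{n+1})-\theta_n\,\mathbb E[\ell(X_{n+1}\wedge\tau_{n+1})\mid\mathcal F_n]+O(1/m_n). \tag{3}$$

The next lemma, a stochastic approximation argument, shows that the sign of (3) governs the long run.

**Lemma 1.** *Consider a policy of Definition 1, and let $U_n=\log\theta_n$ for all $n$ or $U_n=-\log\theta_n$ for all $n$. Suppose that there are constants $u\in\mathbb R$ and $a,K,\bar m>0$ such that, whenever $m_n\ge\bar m$,*

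*(i) $|U_{n+1}-U_n|\le K/m_n$, and*

*(ii) $\mathbb E[U_{n+1}-U_n\mid\mathcal F_n]\le-a/m_n$ if $U_n>u$.*

*Then $\limsup_n U_n\le u$ almost surely.*

*Proof.* We start at the first $n$ with $m_n\ge\bar m$. During an excursion above $u$, the process $U_n+a\sum_{i<n}1/m_i$ is a supermartingale that is bounded below. As $m_i\le m_0+i$, the series diverges, so every excursion ends almost surely.

The posterior mean can increase only at a failure. Hence $m_n\ge j$ just before the $(j+1)$-th upcrossing of $u$, and the ensuing excursion starts at or below $u+K/j$. Put $c:=\min\{1/K,a/K^2\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{cjU_n}$ is a supermartingale during this excursion. The probability that the excursion reaches $u+\delta$ is therefore at most $e^{1-cj\delta}$. This is summable in $j$ for every $\delta>0$, and the Borel–Cantelli lemma completes the proof. □

**Theorem 1.** *For every continuous $F$, the thresholds of a fixed-shape policy converge almost surely to the unique root $\tau_\infty$ of*

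$$Q(\tau):=F(\tau)-z_\beta\,\mathbb E\big[\big((X/\tau)\wedge1\big)^\beta\big].$$

*Proof.* The function $Q$ is continuous, equals $-z_\beta$ where $F=0$, and increases strictly where $F>0$. Its limits at $0$ and $\infty$ are $-z_\beta$ and $1$, so it has a unique root.

Because $\theta_n\tau_{n+1}^\beta=\zeta(m_n)$, the right-hand side of (3) equals $Q(\tau_{n+1})+o(1)$, uniformly as $m_n\to\infty$. Fix $t<t'<\tau_\infty$. If $m_n$ is large and $\theta_n>z_\beta t^{-\beta}$, then $\tau_{n+1}<t'$, and (3) is at most $Q(t')/2<0$. Lemma 1 gives $\limsup_n\theta_n\le z_\beta t^{-\beta}$. Applied to $-\log\theta_n$, the same argument gives $\liminf_n\theta_n\ge z_\beta t^{-\beta}$ for every $t>\tau_\infty$. Thus $\theta_n\to z_\beta\tau_\infty^{-\beta}$ and $\tau_n\to\tau_\infty$. □

### 3.2. The exact worst case

For $F\in\mathcal I$, Theorem 1 and (1) yield $G_n\to g(\tau_\infty)$. We bound this limit through the fraction of components that fail.

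**Theorem 2.** *Let $p_\beta$ be the unique root in $(0,1)$ of $p=z_\beta\int_0^1\beta v^{\beta-1}(1-p)^v\,\mathrm dv$. For a fixed-shape policy with shape $\beta>1$,*

$$\sup_{F\in\mathcal I}\frac{g(\tau_\infty)}{g^*}=R(\beta):=\max\Big\{1+\frac{z_\beta\wedge1}{\rho},\ \frac{\rho+p_\beta}{(1+\rho)p_\beta}\Big\}.$$

*Moreover, $R(\beta)\to\max\{\beta/(\beta-1),\beta\}$ as $\kappa\to0$, and $R(2)\le 11/5$ for all $\kappa$.*

*Proof.* Let $\tau$ be any threshold with $p:=F(\tau)>0$. For $t\le\tau$ we have $g(t)\ge\rho/M(\tau)$. The ratio $F(t)/M(t)$ is an $S$-weighted average of $h$ over $(0,t)$, so it is nondecreasing. For $t\ge\tau$ this gives $g(t)\ge(1+\rho)F(t)/M(t)\ge(1+\rho)p/M(\tau)$. Hence

$$\frac{g(\tau)}{g^*}\le\max\Big\{1+\frac p\rho,\ \frac{\rho+p}{(1+\rho)p}\Big\}. \tag{4}$$

Now take $\tau=\tau_\infty$, so that $p=z_\beta\int_0^1\beta v^{\beta-1}S(v\tau)\,\mathrm dv$. Log-concavity gives $(1-p)^v\le S(v\tau)\le1$. Therefore $p_\beta\le p\le z_\beta\wedge1$, and (4) is at most $R(\beta)$.

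For the unit exponential distribution, $p=p_\beta$, $g(\tau_\infty)=1+\rho/p_\beta$ and $g^*=1+\rho$. This attains the second term of $R(\beta)$. For the uniform distribution on $[1-d,1]$, we have $p\ge\big(z_\beta(1-d)^\beta\big)\wedge1$, $g(\tau_\infty)\ge\rho+p$ and $g^*\le\rho/(1-d)$. Letting $d\downarrow0$ gives the first term.

As $\rho\to0$, (2) yields $p_\beta\sim z_\beta\sim\rho/(\beta-1)$, which proves the stated limit. For $\beta=2$, (2) gives $z_2\ge\rho$. Then $p_2\ge z_2/(1+z_2)\ge\kappa$, and the second term is at most $2-\kappa$. With $z:=z_2\wedge1$, the bound $e^{-v}\ge1-v$ gives $\rho\ge\Psi(z,2)\ge z-z^2/6\ge5z/6$. So the first term is at most $11/5$. □

The proof explains why a wrong model remains useful. When failures are rare, the policy steers the fraction of failures to about $\rho/(\beta-1)$, whatever the lifetime distribution. For $\beta=2$, the extra cost of failures then equals the basic cost of replacements. The Bayesian update thus carries out cost balancing, a principle behind factor-two guarantees in inventory theory (Levi et al. 2007).

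**Remark 1.** Some ageing assumption is necessary. If $z_\beta<1$ and $F(d)>z_\beta$, then $\tau_\infty<d$ and $g(\tau_\infty)>\rho/d$. Keeping a fixed remaining mass near age one and letting $d\downarrow0$ makes the ratio unbounded.

### 3.3. Other newsboy models

Neither a different function $\ell$ nor a different decision rule gives a ratio below $2-\kappa$.

**Theorem 3.** *For every newsboy policy and every $\delta>0$, there is an $F\in\mathcal I$ such that $\liminf_nG_n\ge(2-\kappa-\delta)g^*$ almost surely.*

*Proof.* Suppose first that $\theta\ell(\varphi(\theta))\le\kappa$ for all $\theta$, and let $F$ be unit exponential. Then (3) is at least $F(\tau_{n+1})-\kappa-O(1/m_n)$. Lemma 1, applied to $-\log\theta_n$, gives $\limsup_nF(\tau_n)\le\kappa$. Since $M=F$, (1) yields $\liminf_nG_n\ge1+\rho/\kappa=(2-\kappa)g^*$.

Otherwise, there are $\theta^\circ$ and $t^\circ=\varphi(\theta^\circ)$ with $\theta^\circ\ell(t^\circ)>\kappa$. Take $t<t^\circ$ with $\theta^\circ\ell(t)>\kappa$, and let $F$ be uniform on $[t,t^\circ]$. No failure occurs while $\theta_n\ge\varphi^{-1}(t)$, and always $\theta_{n+1}\le\theta_n+1/k_n$. So $\theta_n$ is bounded, $k_n\to\infty$, and $\limsup_n\theta_n\le\varphi^{-1}(t)$. It follows that $\liminf_nk_n/n\ge\ell(t)$.

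For large $n$, the inequality $m_n\le\kappa n$ therefore implies $\theta_n<\theta^\circ$, in which case the next component fails. Hence $\liminf_nm_n/n\ge\kappa$ and $\liminf_nG_n\ge(\rho+\kappa)/t^\circ$. As $g^*\le\rho/t$, it suffices to take $t$ close to $t^\circ$. □

## 4. Weibull fits of censored lifetimes

We now let the data determine the shape. The fitted shape can be arbitrarily large or arbitrarily close to one, so Theorem 2 gives no uniform bound. This section shows that an extreme fitted shape cannot sustain a poor decision.

The log-likelihood of a lifetime $x$ censored at $\tau$ is

$$l(x,\tau\mid\theta,\beta):=\mathbb 1_{\{x<\tau\}}\log(\theta\beta x^{\beta-1})-\theta(x\wedge\tau)^\beta ,$$

which is concave in $(\log\theta,\beta)$. Throughout this section, $F\in\mathcal I$, and $\tau\in(0,\infty]$ satisfies $p:=F(\tau)>0$. Maximizing $\mathbb E[l(X,\tau\mid\theta,\beta)]$ over $\theta$ leaves, up to a constant,

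$$p\log\beta+\beta\,\mathbb E[\mathbb 1_{\{X<\tau\}}\log X]-p\log\mathbb E[(X\wedge\tau)^\beta].$$

This function is strictly concave and tends to $-\infty$ as $\beta\downarrow0$. Its slope is negative for large $\beta$, because failures almost surely occur strictly below the essential supremum of $X\wedge\tau$. So there is a unique maximizer $(\theta(\tau),\beta(\tau))$. We write

$$T(\tau):=r(\theta(\tau),\beta(\tau))$$

for the age recommended by an infinite sample censored at $\tau$.

Let $w(x):=\theta\beta x^{\beta-1}$ be the fitted hazard rate, where we suppress the argument $\tau$. The first-order conditions are

$$\int_0^\tau(h-w)S\,\mathrm dx=0,\qquad\int_0^\tau(h-w)S\log x\,\mathrm dx=0. \tag{5}$$

Let $A$ have density $S/M(\tau)$ on $(0,\tau)$. It is the age of the component in service at a random time. In terms of $A$, (5) reads

$$\mathbb E[h(A)]=\mathbb E[w(A)]=\frac p{M(\tau)},\qquad\mathrm{Cov}(h(A),\log A)=\mathrm{Cov}(w(A),\log A). \tag{6}$$

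The first covariance is nonnegative, so $\beta(\tau)\ge1$, with equality only if $h(A)$ is almost surely constant.

The fit is equivariant under a change of time unit. In the next two proofs we therefore set $\tau=1$, and write $M:=M(1)$ and $\gamma:=w(1)=\theta\beta$. Note that $p\le\theta$ by (5).

We first show that if the fit does not ask for a later replacement, then postponing cannot gain much.

**Proposition 1.** *If $T(\tau)\le\tau<\infty$, then $g(\tau)\le(2-\kappa)g(t)$ for all $t\ge\tau$.*

*Proof.* If $p=1$, then $g$ is constant on $[1,\infty]$. So let $p<1$ and put $\lambda:=h(1)\in(0,\infty)$. For $t\ge1$ we have $M(t)\le M+(F(t)-p)/\lambda$. The resulting lower bound on $g(t)$ is monotone in $F(t)\in[p,1]$, which gives

$$\frac{g(1)}{g(t)}\le\max\Big\{1,\ \frac{\rho+p+(1-p)g(1)/\lambda}{1+\rho}\Big\}.$$

It therefore suffices to prove that

$$(1-p)g(1)\le(2-p)\lambda. \tag{7}$$

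By assumption, $\beta>1$ and $\rho\le\Psi(\theta,\beta)$. By (2), $\rho\le\gamma-\theta\le\gamma-p$, so that $g(1)\le\gamma/M$.

Next, we bound $\gamma$. Define

$$L:=\int_0^1\frac{F(x)}x\,\mathrm dx=-\int_0^1hS\log x\,\mathrm dx,\qquad D:=\int_0^1F(x)\,\mathrm dx=1-M .$$

By (5), the function $v\mapsto p^{-1}\gamma e^{-\beta v}S(e^{-v})$ is a probability density on $[0,\infty)$ with mean $L/p$. It is log-concave, because $-\log S$ is convex and nondecreasing. Its hazard rate is thus at least its initial value $\gamma(1-p)/p$, and its mean is at most the reciprocal of this value. Hence

$$(1-p)\gamma\le p^2/L .$$

Since $0\le F\le p$ on $[0,1]$, we have $\int_0^1xF(x)\,\mathrm dx\le p\int_{1-D/p}^1x\,\mathrm dx=D-D^2/(2p)$. The Cauchy–Schwarz inequality $D^2\le L\int_0^1xF(x)\,\mathrm dx$ then gives $1/L\le1/D-1/(2p)$. Combining these bounds and using $M+D=1$, we obtain

$$(1-p)g(1)\le\frac{p^2}M\Big(\frac1D-\frac1{2p}\Big)=\frac{p^2}D+\frac{p(p-\frac12)}M .$$

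Finally, $h\le\lambda$ on $(0,1)$ implies $\lambda M\ge p$ and $\lambda D\ge\int_0^1Fh\,\mathrm dx=B$, where $B:=-\log(1-p)-p=\sum_{j\ge2}p^j/j$. Therefore

$$(1-p)g(1)/\lambda\le p^2/B+\max\{p-\tfrac12,0\}.$$

The series for $B$ gives

$$(2-p)B=p^2+\sum_{j\ge3}\frac{j-2}{j(j-1)}p^j\ge p^2,$$

$$\big(\tfrac52-2p\big)B=\tfrac54p^2+\sum_{j\ge3}\frac{j-5}{2j(j-1)}p^j\ge\big(\tfrac54-\tfrac16-\tfrac1{24}\big)p^2\ge p^2 .$$

The first inequality proves (7) for $p\le1/2$, and the second proves it for $p>1/2$. □

The opposite error is to replace too late. This is costly only if the hazard rate rises substantially over the observed ages. The next proof shows that such a rise forces the fitted hazard rate to rise as well, so that the fit asks for an earlier replacement.

**Proposition 2.** *If $\tau<\infty$ and $T(\tau)\ge\tau$, then $g(\tau)\le\frac53g(t)$ for all $t\le\tau$.*

*Proof.* Fix $t<1$ and put $s:=M(t)/M=\mathbb P(A<t)$. If $s=1$, then $g(t)=g(1)$, so assume $s<1$. Define

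$$\Delta:=sp-F(t)\ge0,\qquad y:=\frac{\gamma M}p-1\ge0,\qquad q:=\frac\rho p .$$

We bound $\Delta$ from above in three steps, and then compare with the costs.

*Step 1: $\Delta\le M\sqrt{\mathrm{Var}[w(A)]}$.* Let $a_-$ and $a_+$ be the conditional means of $|\log(A/t)|$ given $A<t$ and given $A>t$, and put $a:=a_-+a_+$. The density of $\log A$ is proportional to $e^vS(e^v)$ on $(-\infty,0)$, and is log-concave. The two conditional variances are therefore at most $a_-^2$ and $a_+^2$, and

$$\mathrm{Var}[\log A]\le sa_-^2+(1-s)a_+^2+s(1-s)a^2\le\big(\max\{s,1-s\}+s(1-s)\big)a^2\le a^2 .$$

Conditionally on either event, $h(A)$ and $\log A$ have nonnegative covariance. Their covariance is thus at least that of their conditional means. Since $\mathbb E[h(A)\mid A<t]=F(t)/(sM)$, this gives

$$\mathrm{Cov}(h(A),\log A)\ge s\Big(\frac pM-\frac{F(t)}{sM}\Big)a=\frac{\Delta a}M .$$

By (6) and the Cauchy–Schwarz inequality, the left-hand side is at most $a\sqrt{\mathrm{Var}[w(A)]}$.

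If $\beta=1$, it follows that $\Delta=0$, and (8) below holds. In Steps 2 and 3 we assume $b:=\beta-1>0$.

*Step 2: $\Delta\le py/\sqrt{1+2y}$.* Let $Y:=-\log A$, so that $w(A)=\gamma e^{-bY}$. By (6), $\mathbb E[e^{-bY}]=1/(1+y)$. An exponential random variable $Z$ with mean $y/b$ satisfies the same equation. The function $k(v):=\mathbb P(Y>v)-\mathbb P(Z>v)$ therefore has $\int_0^\infty e^{-bv}k(v)\,\mathrm dv=0$. It changes sign at most once, from positive to negative, so $\int_0^\infty e^{-2bv}k(v)\,\mathrm dv\ge0$. This means that $\mathbb E[e^{-2bY}]\le\mathbb E[e^{-2bZ}]=1/(1+2y)$. Consequently,

$$\mathrm{Var}[w(A)]\le\gamma^2\Big(\frac1{1+2y}-\frac1{(1+y)^2}\Big)=\frac{p^2}{M^2}\cdot\frac{y^2}{1+2y},$$

and Step 1 gives the claim.

*Step 3: $y\le8q/5$.* Substitute $v=\theta x^\beta$, and write $\tilde S(v):=S(x)$ and $\omega(v):=(\theta/v)^{1-1/\beta}-1$. The function $\omega$ is nonnegative and decreasing on $(0,\theta]$. By (5), $\int_0^\theta\tilde S\,\mathrm dv=p$. As $0\le\tilde S\le1$,

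$$py=\int_0^1(\gamma-w)S\,\mathrm dx=\int_0^\theta\omega\tilde S\,\mathrm dv\le\int_0^p\omega\,\mathrm dv .$$

The assumption $T(1)\ge1$ and Chebyshev's integral inequality give

$$\rho\ge\Psi(\theta,\beta)\ge\int_0^p\omega(v)e^{-v}\,\mathrm dv\ge\frac{1-e^{-p}}p\int_0^p\omega\,\mathrm dv\ge(1-e^{-1})py\ge\frac58py .$$

Since $y/\sqrt{1+2y}$ is increasing, Steps 2 and 3 yield

$$\frac\Delta p\le\frac{8q/5}{\sqrt{1+16q/5}}. \tag{8}$$

*Step 4: comparison with the costs.* Suppose that $g(1)>\frac53g(t)$, that is, $\rho+F(t)<\frac35s(\rho+p)$. Then $s>s_0:=5q/(3(1+q))$, which forces $q<3/2$. Also $\Delta/p>q+s(2-3q)/5$. The last expression is affine in $s\in[s_0,1]$, so

$$\frac\Delta p>\min\Big\{\frac{5q}{3(1+q)},\ \frac{2(1+q)}5\Big\}. \tag{9}$$

We show that the right-hand side of (8) is at most each term of this minimum when $0<q\le3/2$. For the first term, we need $(24/25)^2(1+q)^2\le1+16q/5$. This holds at $q=0$ and at $q=3/2$, where it reads $5.76\le5.8$, and hence in between by convexity. For the second term, we need $80q^2\le(1+q)^2(5+16q)$. The difference of the two sides is

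$$16q^3-43q^2+26q+5=(q-1.4)^2(16q+1.8)+1.472-0.32q>0 .$$

Thus (9) contradicts (8). □

## 5. Learning both parameters

We now apply Propositions 1 and 2 to policies that refit after every replacement. Like Drent et al. (2020), we keep the thresholds at or above some $\epsilon>0$. The benchmark is

$$g^*_\epsilon:=\inf_{t\ge\epsilon}g(t).$$

It equals $g^*$ whenever $\epsilon\le\kappa\,\mathbb E[X]$, since $g(t)\ge\rho/t>g(\infty)$ for $t<\kappa\,\mathbb E[X]$.

Fix $\nu\in(0,1]$. After $n$ replacements, the decision maker maximizes the Weibull likelihood of the latest $\lceil n^\nu\rceil$ observations, which we call the window. The choice $\nu=1$ uses all data. Let $r_n$ be the age recommended by this fit, with $r_n:=\infty$ if no maximizer exists.

**Definition 2.** Let $\tau_1\in[\epsilon,\infty)$. The *direct policy* sets $\tau_{n+1}=\max\{\epsilon,r_n\}$. A *gradual policy* lets $\tau_{n+1}$ be the point of $[e^{-\eta_n}\tau_n,e^{\eta_n}\tau_n]$ closest to $\max\{\epsilon,r_n\}$, where the constants $\eta_n>0$ satisfy $n^\nu\eta_n\to0$ and $\sum_n\eta_n=\infty$.

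Examples are $\nu=1$ with $\eta_n=1/(n\log(n+1))$, and $\nu=1/2$ with $\eta_n=n^{-2/3}$. A gradual policy moves only towards the age that the model recommends, and never experiments.

### 5.1. Convergence of the fit

The following lemma holds simultaneously for all choices of thresholds, so their dependence on the data is immaterial.

**Lemma 2.** *For $F\in\mathcal I$, the following holds with probability one. Let $n_j\to\infty$, and let $\tau\in(0,\infty]$ satisfy $F(\tau)>0$. For each $j$, censor the lifetimes in the window at time $n_j$ at arbitrary thresholds. If the empirical distribution of these thresholds converges weakly on $[0,\infty]$ to the point mass at $\tau$, then the recommended ages converge to $T(\tau)$.*

*Proof.* Fix rational $\theta,\beta>0$. There is a constant $C$ such that $|l(x,t\mid\theta,\beta)|\le V(x):=C(1+|\log x|+x^\beta)$ for all $t$. The random variable $V(X)$ has all moments, because $X$ does and $F(x)=O(x)$ near zero.

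Window averages of any function of the lifetimes with all moments converge almost surely to its mean. This follows from the Marcinkiewicz–Zygmund inequality and the Borel–Cantelli lemma, as the window has at least $n^\nu$ elements. We apply this to the countably many functions $V^2$, $\sup_{t\in J}l(\cdot,t\mid\theta,\beta)$ and $\inf_{t\in J}l(\cdot,t\mid\theta,\beta)$, where $J$ is an interval with rational or infinite endpoints.

Let such an interval $J$ be a neighborhood of $\tau$. The observations with a threshold outside $J$ form a vanishing fraction of the window. By the Cauchy–Schwarz inequality, they contribute $o(1)$ to the average of any function bounded by $V$. All limit points of the average log-likelihood therefore lie between the means of the infimum and the supremum over $J$. As $J$ shrinks to $\tau$, both means tend to $\mathbb E[l(X,\tau\mid\theta,\beta)]$, by dominated convergence and the continuity of $F$.

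Finite concave functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar 1970, Theorem 10.8). The limit has a unique maximizer. By concavity, the maximum likelihood estimates then exist for large $j$ and converge to $(\theta(\tau),\beta(\tau))$. The result follows from the continuity of $r$. □

Under a gradual policy, the condition on the empirical distribution holds whenever $\tau_{n_j}\to\tau$. Indeed, fix $\delta\in(0,1)$. Every index $i\ge\delta n$ in the window satisfies

$$|\log\tau_i-\log\tau_n|\le\lceil n^\nu\rceil\sup_{j\ge\delta n}\eta_j\to0, \tag{10}$$

and for large $n$ the other indices make up at most a fraction $\delta$ of the window.

### 5.2. The worst-case cost

We can now state the main result.

**Theorem 4.** *Let $F\in\mathcal I$ with $F(\epsilon)>0$. Under every gradual policy, almost surely,*

$$\limsup_{n\to\infty}G_n\le\max\Big\{2-\frac{c_p}{c_c},\ \frac53\Big\}\,g^*_\epsilon .$$

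*Under the direct policy, the same bound holds almost surely on the event that $\tau_n$ converges in $[\epsilon,\infty]$.*

*Proof.* We work on the event of Lemma 2, and first show that every limit point $\tau\in[\epsilon,\infty]$ of the thresholds satisfies

$$\tau=\max\{\epsilon,T(\tau)\}. \tag{11}$$

For the direct policy with convergent thresholds, this is immediate from Lemma 2.

Consider a gradual policy, and suppose that $\max\{\epsilon,T(\tau)\}<c<c'<\tau$ for some $c,c'$. There is an interval $J\subset(c',\infty]$, open in $[0,\infty]$ and containing $\tau$, such that $\tau_n\in J$ implies $r_n<c$ for all large $n$. Otherwise, some subsequence would have $\tau_n\to\tau$ and $r_n\ge c$, contrary to Lemma 2.

For large $n$, it follows that $\tau_{n+1}=e^{-\eta_n}\tau_n$ whenever $\tau_n\in J$. Since $\sum_n\eta_n=\infty$, the thresholds leave $J$ through its lower endpoint after any late visit. From then on, they cannot exceed that endpoint by more than a single step. As $\eta_n\to0$, $\tau$ is not a limit point, which is a contradiction. The case $\max\{\epsilon,T(\tau)\}>\tau$ is symmetric. This proves (11).

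Put $R:=\max\{2-\kappa,5/3\}$. We claim that (11) implies $g(\tau)\le Rg^*_\epsilon$. If $\tau<\infty$, then $T(\tau)\le\tau$, and Proposition 1 covers all $t\ge\tau$. If moreover $\tau>\epsilon$, then $T(\tau)=\tau$, and Proposition 2 covers all $t\le\tau$. If $\tau=\infty$, then $\beta(\infty)\le1$. By (6), $F$ is then exponential, and $g(\infty)=g^*_\epsilon$.

Since $g$ is continuous on $[\epsilon,\infty]$, we conclude that $\limsup_ng(\tau_n)\le Rg^*_\epsilon$. Thus, for every $\delta>0$, eventually $\rho+F(\tau_n)\le(Rg^*_\epsilon+\delta)M(\tau_n)$. Together with $M(\tau_n)\ge M(\epsilon)>0$ and (1), this proves the theorem. □

**Remark 2.** Theorem 4 also holds if the fit is the posterior mode under a fixed, positive, log-concave prior density for $(\log\theta,\beta)$. The prior adds a concave term that vanishes from the average in Lemma 2.

The constant $2-\kappa$ cannot be lowered. The worst case is a component that hardly ever fails before a certain age, and fails at a moderate constant rate afterwards. The Weibull fit mistakes the onset of failures for steep wear-out, and overestimates the hazard rate there by a factor of two.

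**Theorem 5.** *For every gradual policy and every $\delta>0$, there is an $F\in\mathcal I$ with $F(\epsilon)>0$ such that*

$$\mathbb P\Big(\liminf_{n\to\infty}G_n\ge(2-\kappa-\delta)g^*_\epsilon\Big)\ge1-\delta .$$

*In particular, the constant of Theorem 4 is sharp for gradual policies when $c_c\ge3c_p$.*

*Proof.* Fix $\lambda>\rho/2$, and let $F_d$ have hazard rate $d^3+\lambda\mathbb 1_{\{x>1\}}$. Consider thresholds $\tau\in J:=[1+d,1+2d]$. As $d\downarrow0$, uniformly on $J$,

$$p=F_d(\tau)\sim\lambda(\tau-1),\qquad L:=\int_0^\tau\frac{F_d(x)}x\,\mathrm dx\sim\frac\lambda2(\tau-1)^2 .$$

Write $\beta=\beta(\tau)$ and $z=\theta(\tau)\tau^\beta$. Since $1-p\le S\le1$ on $(0,\tau)$, (5) gives $(1-p)z\le p\le z$ and $(1-p)z/\beta\le L\le z/\beta$. Hence $z\to0$ and $z\beta\sim p^2/L\to2\lambda$. By (2), $\Psi(z,\beta)\to2\lambda>\rho$. So $T(\tau)<\tau$ on $J$ when $d$ is small.

The mean of $F_d$ tends to $1+1/\lambda$, so

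$$\frac{\rho/(1+2d)}{g(\infty)}\to\frac{\rho(1+1/\lambda)}{1+\rho}\qquad\text{as }d\downarrow0 .$$

The limit tends to $2-\kappa$ as $\lambda\downarrow\rho/2$. Fix $\lambda$ and $d$ such that the left-hand side is at least $2-\kappa-\delta$ and $T(\tau)<\tau$ on $J$.

Draw one sequence $X_1,X_2,\ldots$ from $F_d$. For each positive integer $K$, run the policy on the lifetimes $KX_1,KX_2,\ldots$. There is an almost surely finite $N$ such that, for all $n\ge N$ and all $K$, the inclusion $\tau_n/K\in J$ implies $r_n<\tau_n$. Otherwise, compactness of $J$ would give a sequence of violations with $n\to\infty$ and $\tau_n/K\to\tau\in J$. By scale equivariance, (10) and Lemma 2, this would imply $T(\tau)\ge\tau$.

Choose $n_0$ such that $\mathbb P(N\le n_0)\ge1-\delta$ and $e^{\eta_n}(1+d)\le1+2d$ for all $n\ge n_0$. Then choose $K\ge\tau_1\exp(\sum_{n<n_0}\eta_n)$, so that $\tau_n\le K$ for $n\le n_0$. On $\{N\le n_0\}$, the scaled threshold $\tau_n/K$ can neither jump over $J$ nor increase within it. Hence $\tau_n\le K(1+2d)$ and $G_n\ge\rho/(K(1+2d))$ for all $n$. For the scaled lifetimes, $g^*_\epsilon$ is at most $1/K$ times the value of $g(\infty)$ under $F_d$, which gives the result. □

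### 5.3. Illustrative example

Take $c_p=1$ and $c_c=4$, as in the example of Drent et al. (2020), so that $\kappa=1/4$ and $\rho=1/3$. For their shape $\beta=3$, we find $z_3\approx0.170$, $p_3\approx0.151$ and $R(3)\approx2.41$. The worst case is an exponential lifetime, which is replaced needlessly. For $\beta=2$, we find $z_2\approx0.353$ and $R(2)\approx2.06$. The worst case is now a nearly deterministic lifetime, which is allowed to fail too often. If the shape is estimated under a gradual policy, the worst-case ratio is exactly 1.75. By Theorem 3, no newsboy policy improves on this value.

## 6. Conclusions

We analyzed adaptive age replacement when the Weibull model is wrong and the policy censors its own data. For lifetimes with a nondecreasing hazard rate, the resulting feedback causes only a bounded loss. We found the exact worst case for every fixed shape. With an estimated shape and gradual adjustment, the cost stays below twice that of the best threshold above the minimum age, and the worst-case ratio is exactly $2-c_p/c_c$ when $c_c\ge3c_p$.

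Three questions remain open. We do not know whether the thresholds of the direct policy always converge, which would make its guarantee unconditional. For $c_c<3c_p$, we only place the worst-case ratio of gradual policies between $2-c_p/c_c$ and $5/3$. Finally, our results concern the long-run average cost, and corresponding bounds for finite horizons or discounted costs would be useful in practice.

## References

Barlow, R., Hunter, L. Optimum preventive maintenance policies. Operations Research 1960;8(1):90–100.

Barlow, R.E., Proschan, F. Mathematical Theory of Reliability. John Wiley & Sons, 1965.

Bather, J.A. On the sequential construction of an optimal age replacement policy. Bulletin of the International Statistical Institute 1977;47:253–266.

Berk, R.H. Limiting behavior of posterior distributions when the model is incorrect. Annals of Mathematical Statistics 1966;37(1):51–58.

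Besbes, O., Zeevi, A. On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. Management Science 2015;61(4):723–739.

Braden, D.J., Freimer, M. Informational dynamics of censored observations. Management Science 1991;37(11):1390–1404.

Chan, T.C.Y., Chen, N., Fernandes, C., Maaz, M. Estimating distributions with failure rate properties from noisy quantile data; 2026. arXiv:2607.13212.

Cooper, W.L., Homem-de-Mello, T., Kleywegt, A.J. Models of the spiral-down effect in revenue management. Operations Research 2006;54(5):968–987.

Dayanik, S., Gürler, Ü. An adaptive Bayesian replacement policy with minimal repair. Operations Research 2002;50(3):552–558.

Drent, C., Kapodistria, S., Boxma, O. Censored lifetime learning: Optimal Bayesian age-replacement policies; 2020. EURANDOM Preprint 2020-005.

Esponda, I., Pouzo, D. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. Econometrica 2016;84(3):1093–1130.

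Esponda, I., Pouzo, D., Yamamoto, Y. Asymptotic behavior of Bayesian learners with misspecified models. Journal of Economic Theory 2021;195:105260.

Fouladirad, M., Paroissin, C., Grall, A. Sensitivity of optimal replacement policies to lifetime parameter estimates. European Journal of Operational Research 2018;266(3):963–975.

Fox, B. Adaptive age replacement. Journal of Mathematical Analysis and Applications 1967;18(2):365–376.

Frees, E.W., Ruppert, D. Sequential nonparametric age replacement policies. Annals of Statistics 1985;13(2):650–662.

He, K. Mislearning from censored data: The gambler's fallacy and other correlational mistakes in optimal-stopping problems. Theoretical Economics 2022;17(3):1269–1312.

Heidhues, P., Kőszegi, B., Strack, P. Convergence in models of misspecified learning. Theoretical Economics 2021;16(1):73–99.

Levi, R., Pál, M., Roundy, R.O., Shmoys, D.B. Approximation algorithms for stochastic inventory control models. Mathematics of Operations Research 2007;32(2):284–302.

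Mazzuchi, T.A., Soyer, R. A Bayesian perspective on some replacement strategies. Reliability Engineering & System Safety 1996;51(3):295–303.

Moradi, P., Arts, J., Drent, M., Drent, C. Risk or replace: Efficient asymptotics for data-driven maintenance; 2026. arXiv:2606.14706.

Rockafellar, R.T. Convex Analysis. Princeton University Press, 1970.
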